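\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\hS}{\hat S}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\artanh}{artanh}

\title{Globally Private Variable Selection\\ via Knockoff Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The private knockoff filter of Pournaderi and Xiang controls the false discovery rate (FDR) in a fixed-design linear model, but its privacy is only local and its noise level involves the unknown parameters. We give a procedure for the same problem that is differentially private on all data sets and controls the FDR in finite samples for every design, with no bounds on the data or the parameters. It remains powerful when the sample size is proportional to the number of variables. On well-conditioned regular designs, and above an explicit sample size, the signal strength it needs is optimal up to logarithmic factors.
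\end{abstract}

\section{Introduction}

In a linear model with $n$ samples and $p$ variables, the fixed-X knockoff filter \cite{BC} selects variables with finite-sample control of the FDR \cite{BH}, and it needs no model for the covariates. Pournaderi and Xiang \cite{PX} perturbed this filter to protect the individuals in the sample and showed that FDR control survives. As their Remark~2 explains, the noise is calibrated to the observed design, so the privacy is local, and the calibration uses the unknown coefficients and noise variance. Their privacy proofs also assume that the responses follow the model. They prove no power guarantee, and the noise they add to each least-squares coefficient is at least $\sqrt p/\eps$ standard errors, however large $n$ is.

In this work we keep their model and their notion of neighboring data sets, and we strengthen the conclusions. Our procedure is $(\eps,\delta)$-differentially private on all of $\R^{n\times(p+1)}$ (Theorem~\ref{thm:priv}). It controls the FDR for every design, coefficient vector and noise level (Theorem~\ref{thm:fdr}). Its power is analyzed on regular designs, which include typical Gaussian designs with any nonsingular covariance and $p\le(1-c)n$. There, with $k$ non-null variables, it finds signals of about
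\[
\sqrt{2\log(p/k)}+\widetilde O\big(\sqrt{k/n}\,/\eps\big)
\]
standard errors, provided that $n$ exceeds $\sqrt{pk}/\eps$ by logarithmic factors (Theorem~\ref{thm:power}). On well-conditioned designs both terms are necessary (Theorem~\ref{thm:lower}). Thus the price of privacy falls from $\sqrt p/\eps$ to $\sqrt{k/n}/\eps$, up to logarithms. To achieve this we replace the knockoff design by knockoff copies of the response. The main tool is a version of the $t$-statistic whose sensitivity is $O(\log^2n/\sqrt n)$ on all data sets and which stays exactly invariant to the other coefficients.

Later private knockoff filters \cite{CFG,TJ} are model-X methods, so they need the law of the covariates. The method of \cite{CLXZ} controls the FDR asymptotically under a random design, and \cite{GC} treats exact support recovery under a beta-min condition. The procedures of \cite{DSZ,XC,KGX} start from $p$-values or $e$-values with a sensitivity bound, which least squares does not supply. The closest tool for fixed designs is the private least-squares estimator of \cite{ISSP}. It takes a residual bound as input, and its accuracy guarantee needs leverages $O(\eps^2/\log^2(1/\delta))$, hence $n\gtrsim p\log^2(1/\delta)/\eps^2$. We know of no earlier procedure that has the guarantees of Theorems~\ref{thm:priv} and~\ref{thm:fdr} and is powerful when $n$ is proportional to $p$.

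Several ideas are borrowed. Our statistic is an approximate Lipschitz extension \cite{KNRS}, built from a ladder of trimming levels in the spirit of \cite{FDY,ISSP}. Convex relaxations serve as low-sensitivity scores in \cite{HKMN}, our relaxation modifies that of \cite{AEJL}, and the hat matrix is used to certify robustness to deletions in \cite{RH}. The calibration combines subset pivotality \cite{WY}, calibrated threshold families \cite{BNR} and the argument of conformal risk control \cite{CRC}. The stability of resampled thresholds is used in \cite{KS}. The private ranking is the peeling method of \cite{DSZ}, and the privacy lower bound adapts the score attack \cite{CWZ}.

\section{Preliminaries}

\subsection{Fixed-X Variable Selection}
Let $X\in\R^{n\times p}$ be a fixed design with columns $X_1,\dots,X_p$. Put $\Sigma=X^\top X$ and $\nu=n-p$, and suppose that $\nu\ge1$. The following assumption is used for FDR control and power, but not for privacy.

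\begin{assumption}\label{ass}
$y=X\beta+w$ with $w\sim\Norm(0,\sigma^2I_n)$, where $\beta\in\R^p$ and $\sigma>0$ are unknown.
\end{assumption}

Variable $j$ is null if $\beta_j=0$. A selected set $\hS$ has
\[
\FDP=\frac{\#\{j\in\hS:\beta_j=0\}}{|\hS|\vee1},\qquad \FDR=\E[\FDP],
\]
where the expectation is over $w$ and the randomness of the procedure. We fix a target level $q\in(0,1)$.

When $\Sigma$ is invertible, let $H=X\Sigma^{-1}X^\top$ be the hat matrix, and define
\[
u_j=\frac{(X\Sigma^{-1})_j}{\sqrt{(\Sigma^{-1})_{jj}}},\qquad
\hat\sigma=\frac{\|(I-H)y\|}{\sqrt\nu},\qquad
t_j=\frac{u_j^\top y}{\hat\sigma},\qquad
\mu_j=\frac{\beta_j}{\sigma\sqrt{(\Sigma^{-1})_{jj}}}.
\]
Here $u_j$ is the unit vector along the residual of $X_j$ on the other columns, $t_j$ is the usual $t$-statistic, and $\mu_j$ is the signal measured in standard errors.

Let $\Phi$ be the standard normal distribution function, and let $c_r=\Phi^{-1}(1-qr/(2p))>0$ for real $r\in(0,p]$. Following \cite{BR}, call a set $J$ \emph{self-consistent} for $v\in\R^p$ if $v_j>c_{|J|}$ for all $j\in J$. Since $c_r$ decreases in $r$, a union of self-consistent sets is self-consistent. The largest one is the Benjamini--Hochberg set $\BH(v)$, and it grows with $v$. This rule need not control the FDR for correlated two-sided tests \cite{Dob}, so we will recalibrate it. Scalars are added to vectors coordinatewise.

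\subsection{Differential Privacy}
\begin{definition}
Data sets $D,D'\in\R^{n\times(p+1)}$ are neighbors if they agree outside one row. A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private if $\Prob(\mathcal M(D)\in E)\le e^\eps\,\Prob(\mathcal M(D')\in E)+\delta$ for all neighbors and all events $E$. A real statistic $f$ has sensitivity $\Lambda$ if $|f(D)-f(D')|\le\Lambda$ for all neighbors.
\end{definition}

\begin{theorem}[\cite{DMNS,MT}]\label{thm:mech}
Let $f_1,\dots,f_p$ have sensitivity $\Lambda$. Releasing $f_j+\mathrm{Lap}(\Lambda/\eps)$ for one fixed $j$ is $(\eps,0)$-differentially private. So is drawing an index $j$ with probability proportional to $\exp(\eps f_j/(2\Lambda))$.
\end{theorem}

\begin{theorem}[\cite{DMNS,BS}]\label{thm:comp}
An adaptive composition of $(\eps_i,0)$-differentially private mechanisms is $(\sum_i\eps_i,0)$-differentially private. If $\frac12\sum_i\eps_i^2\le\varrho$, it is also $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.
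\end{theorem}

\section{Main Results}

The procedure has two public parameters, a number $\Delta\in(0,1]$ and an integer $M\ge0$ with $M\Delta\le1/4$. Privacy and FDR control hold for every such choice. The default choice depends only on $n$ and $p$:
\begin{equation}\label{default}
\Delta=\frac{\log^2n}{n},\qquad M=\Big\lfloor\frac{n}{\sqrt p\,\log n+4\log^2n}\Big\rfloor .
\end{equation}
We write $\eta=\sqrt\Delta$, $\lambda=4\Delta\sqrt\nu$ and $A=M\Delta\sqrt\nu$.

\subsection{Statistics}
Fix $j$, let $x=X_j$, and let $P$ project onto the orthogonal complement of the other columns. The partial correlation of $x$ and $y$ can be read from the ratios $\|P(y+\alpha x)\|/\|P(y-\alpha x)\|$, $\alpha\in\R$. It is therefore enough to stabilize a residual sum of squares. We do so by a convex relaxation of deleting $m$ rows.

Let $\Kc_m$ be the class of square-integrable random vectors $z\in\R^n$ such that
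\begin{equation}\label{cone}
\sum_{i,l}\gamma_i\gamma_l\,|\E z_iz_l|\le m\sum_i\gamma_i^2\,\E z_i^2\qquad\text{for all }\gamma\in[0,\infty)^n .
\end{equation}
It contains every fixed vector with at most $m$ nonzero entries, and $\Kc_0=\{0\}$. For $v,v_1,v_2\in\R^n$ define
\[
V_m(v)=\inf_{z\in\Kc_m}\E\|P(v-z)\|^2,\qquad
\ell_s(v)=\min_{0\le m\le s}\big\{\tfrac12\log V_m(v)+m\Delta\big\},
\]
\[
d_s(v_1,v_2)=\ell_{2M-s}(v_1)-\ell_s(v_2).
\]
The expectation is over $z$ only, and $m,s$ are integers. We set $\log0=-\infty$, and $d_s(v_1,v_2)=-\infty$ whenever $\ell_{2M-s}(v_1)=-\infty$. For $0\le s\le M$ and $\alpha$ in the grid $\{\pm e^{\eta l}:l\in\mathbb Z\}$, let
\[
F(s,\alpha)=\min\big\{M\Delta,\ d_s(y+\alpha x,\,y-\alpha x),\ 2+d_s(y,\alpha x),\ 2+d_s(\alpha x,y)\big\}-s\Delta .
\]
The statistic for variable $j$ is
\begin{equation}\label{stat}
W_j(X,y)=\sqrt\nu\,\sinh T_j,\qquad T_j=\max\Big\{0,\ \sup_{s,\alpha}F(s,\alpha)\Big\}\in[0,\tfrac14].
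\end{equation}
Since $\ell_s(v)$ depends on $v$ only through $Pv$, and $\ell_s(cv)=\ell_s(v)+\log|c|$ for $c\ne0$, the following two properties hold for every design.

\smallskip\noindent
\textbf{Property I.} \emph{$W_j$ is unchanged when a linear combination of the columns $X_l$, $l\ne j$, is added to $y$.}

\smallskip\noindent
\textbf{Property II.} \emph{$W_j$ is unchanged when $y$ is multiplied by $e^\eta$.}

\smallskip
The statistic is determined by polynomially many semidefinite programs. Indeed, in terms of $\bar z=\E z$ and $Z=\E zz^\top$, the value $V_m(v)$ is the infimum of $\|Pv\|^2-2\bar z^\top Pv+\mathrm{tr}(PZ)$ over $\bar z$ and symmetric $Z,N$ with
\[
Z\succeq\bar z\bar z^\top,\qquad |Z_{il}|\le N_{il}\ \text{ for all }i,l,\qquad N\preceq m\,\mathrm{diag}(Z).
\]
Moreover $\ell_{2M-s}\le\ell_s$, so $F(s,\alpha)>0$ forces $\ell_s(x)$ and $\ell_s(y)$ to be finite and $\big|\log|\alpha|-\ell_s(y)+\ell_s(x)\big|<2$. Only $O(1/\eta)$ grid points therefore matter for each $s$.

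\subsection{Selection Method}
For $v\in\R^p$ let
\[
\Psi(v)=\min\Big\{1,\ \max_{r=1,\dots,p}\frac{\#\{j:v_j>c_r\}}{r}\Big\}.
\]
Given $\eps>0$ and $\delta\in[0,1)$, define for $r\ge1$
\[
\eps_r=\begin{cases}\eps\big/\big(2\sqrt{r\log(ep)\,(\eps+\log(1/\delta))}\big),&\delta>0,\\[2pt] \eps\big/\big(2r\log(ep)\big),&\delta=0,\end{cases}
\qquad e_r=\frac{4\lambda\log(2np^2)}{\eps_r},
\]
and put $e_0=0$. If $qn<2$ we select nothing. Otherwise we proceed as follows.

\begin{enumerate}
\item \emph{Knockoff responses.} Draw $\tilde y^{(1)},\dots,\tilde y^{(n-1)}\sim\Norm(0,I_n)$ and $U_0,\dots,U_{n-1}\sim\mathrm{Unif}[0,1]$, independently of each other and of the data. Compute $W=W(X,e^{\eta U_0}y)$ and $W^{(b)}=W(X,e^{\eta U_b}\tilde y^{(b)})$.
\item \emph{Calibration.} Put $v=W-\hat\theta$, where
\begin{equation}\label{theta}
\hat\theta=\min\Big\{\theta\ge0:\ 2+\sum_{b=1}^{n-1}\Psi(W^{(b)}-\theta)\le qn\Big\}.
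\end{equation}
The minimum exists because the sum is nonincreasing, right-continuous and eventually zero.
\item \emph{Peeling.} For $r=1,\dots,p$, draw $j_r$ among the indices $j$ not yet drawn, with probability proportional to $\exp(\eps_rv_j/(4\lambda))$. Release $\widehat W_{j_r}=v_{j_r}+\mathrm{Lap}(2\lambda/\eps_r)-e_r/2$.
\item \emph{Selection.} Output $\hS=\BH(\widehat W)$.
\end{enumerate}

\begin{theorem}[Privacy]\label{thm:priv}
Each $W_j$ in \eqref{stat} has sensitivity $\lambda$ on $\R^{n\times(p+1)}$, and the pair $(\widehat W,\hS)$ is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{theorem}[FDR control]\label{thm:fdr}
Under Assumption~\ref{ass}, $\FDR\le q$ for every $X$, $\beta$ and $\sigma$. The same holds when $w/\sigma$ has any known law on $\R^n$, if the knockoff responses are drawn from that law.
\end{theorem}

Unlike Theorems 3--6 of \cite{PX}, these results need no bounds on rows or columns, no knowledge of $\beta$ or $\sigma$, no invertibility of $\Sigma$, and no condition $n\ge2p$.

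\begin{remark}
If power is ignored, the original filter can be made globally private by subsample-and-aggregate \cite{NRS}. Split the rows into $\lfloor n/(2p)\rfloor$ fixed blocks and compute the statistics of \cite{BC} in each block, using zero for a rank-deficient block. The sum of their sign vectors has $\ell_2$-sensitivity $2\sqrt p$. Its law is invariant under sign flips of null coordinates, also after Gaussian noise is added, so the knockoff+ rule controls the FDR. However, entries of size at most $n/(2p)$ then compete with noise of order $\sqrt p/\eps$, which calls for $n\gtrsim p^{3/2}/\eps$. The statistic \eqref{stat} avoids splitting the sample.
\end{remark}

\section{Power Results}

Assumption~\ref{ass} is in force throughout this section, and $qn\ge2$. The upper bounds concern designs in which no small group of rows is too influential.

\begin{definition}
Let $\kappa=1-\max_iH_{ii}-2M\max_{i\ne l}|H_{il}|$. A design of rank $p$ is regular if
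\[
\max_j\|u_j\|_\infty^2+\frac{8\log n}{\nu}\le\kappa\Delta .
\]
\end{definition}

Regularity allows leverages of constant size and places no restriction on the condition number.

\begin{proposition}\label{prop:gauss}
Fix $c\in(0,1)$, let $p\le(1-c)n$, and use \eqref{default}. If the rows of $X$ are i.i.d.\ centered Gaussian with any nonsingular covariance, then $X$ is regular with probability tending to one. Also $A\asymp\sqrt n\log n/(\sqrt p+\log n)\gtrsim\log n$.
\end{proposition}

We first compare $\hS$ with the non-private BH rule. No sparsity is assumed. Let $\Omega=(u_j^\top u_l)_{j,l}$ be the correlation matrix of the least-squares estimate.

\begin{theorem}[Comparison with BH]\label{thm:bh}
Let $X$ be regular and $K=|\BH(|t|)|$. With probability at least $1-2/n$,
\begin{equation}\label{sandwich}
\BH\big(\min\{|t|,A\}-\lambda-\hat\theta-e_K\big)\ \subseteq\ \hS\ \subseteq\ \BH(|t|).
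\end{equation}
Along any sequence of regular designs with $n\to\infty$ and parameters \eqref{default}, we have $\Prob(\hat\theta\le C)\to1$ for an absolute constant $C$. If also $p\to\infty$ and $\|\Omega\|_F^2=O(p)$, then $\hat\theta\to0$ in probability.
\end{theorem}

The condition on $\Omega$ holds when $\Sigma$ has bounded condition number. For \eqref{default}, $\eps\le1$ and $0<\delta\le1/2$, we have
\begin{equation}\label{rate}
\lambda\le\frac{4\log^2n}{\sqrt n},\qquad e_r=O\Big(\sqrt{\frac rn}\cdot\frac{\log^{7/2}n\,\sqrt{\log(1/\delta)}}{\eps}\Big).
\end{equation}
Consider the designs of Proposition~\ref{prop:gauss} with $p\to\infty$ and bounded condition number, and suppose that $K=o\big(n\eps^2/(\log^7n\,\log(1/\delta))\big)$. The cap $A$ has no effect, since $A-c_1\to\infty$. Hence privacy and finite-sample validity together cost only an $o(1)$ shift of the $t$-statistics.

Next we determine the signal strength that is needed. For $1\le k\le p$ and $a>0$, let
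\[
\Miss(k,a)=\sup_{\sigma>0,\ \|\beta\|_0\le k}\ \frac1k\,\E\,\#\{j\notin\hS:\ |\mu_j|\ge a\}.
\]
When there are exactly $k$ signals, all of size at least $a$, the power as defined in \cite{PX} is at least $1-\Miss(k,a)$.

\begin{theorem}[Power]\label{thm:power}
Take a sequence of regular designs with $n\to\infty$ and parameters \eqref{default}, and let $\omega\to\infty$ arbitrarily slowly. The quantities $p,k,\eps,\delta$ may depend on $n$. If
\[
a=\sqrt{2\log(p/k)}+e_{2k}+\omega\ \le\ A,
\]
then $\Miss(k,a)\to0$. The procedure does not use $k$.
\end{theorem}

Let $\bar X$ have columns $\bar X_j=\sqrt{(\Sigma^{-1})_{jj}}\,X_j$, and put $\Gamma_1=\max_j\|\bar X_j\|$ and $\Gamma=\|\bar X\|_{\mathrm{op}}$. Then $1\le\Gamma_1\le\Gamma$, and $\Gamma^2$ is at most the condition number of $\Sigma$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any design of rank $p$. Suppose that a selection procedure has $\FDR\le1/5$ whenever $\|\beta\|_0\le k$, and that $\Miss(k,a)\le1/20$.
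\begin{enumerate}
\item[(i)] If $4k<p$, then $a\ge\big(\Phi^{-1}(1-4k/p)-1\big)/\Gamma_1$.
\item[(ii)] If the procedure is $(\eps,\delta)$-differentially private with $\eps\le1$ and $\delta\le\eps/\sqrt k$, then $a\ge\sqrt{k/n}\,/(48\,\Gamma\eps)$.
\end{enumerate}
\end{theorem}

For bounded $\Gamma$, part (ii) matches \eqref{rate} up to the factor $\log^{7/2}n\sqrt{\log(1/\delta)}$. If $\Gamma_1\to1$, $k=o(p)$ and $e_{2k}=o(\sqrt{\log(p/k)})$, then part (i) shows that Theorem~\ref{thm:power} is sharp including the constant. The condition $\Gamma_1\to1$ holds for isotropic Gaussian designs with $p=o(n)$. The boundary $\sqrt{2\log(p/k)}$ is known from the non-private sequence model \cite{ACR}. Part (ii) uses the fact that weak signals may be present alongside strong ones. The lower bounds of \cite{CFG,GC} concern classes in which all signals are strong.

\begin{remark}
For $\delta>0$, the condition $a\le A$ requires $n\ge\sqrt{pk}/\eps$ up to logarithmic factors. Remark~\ref{rem:exact} weakens this to $n\ge\sqrt k/\eps$ for Gaussian designs, at the price of an exhaustive search. We claim no optimality when $\delta=0$. We treat real arithmetic and the values of semidefinite programs as exact. The constants and the running time have not been optimized for practical use.
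\end{remark}

\appendix
\section{Appendix: Privacy Proofs}

Fix $j$. Let $(X,y)$ and $(X',y')$ agree outside row $i$, and mark quantities computed from the second data set with a prime.

\begin{lemma}\label{lem:ladder}
If $v,v'\in\R^n$ agree outside coordinate $i$, then $V'_{m+1}(v')\le V_m(v)$ for all $m\ge0$. Hence $\ell'_{s+1}(v')\le\ell_s(v)+\Delta$ for all $s\ge0$.
\end{lemma}

\noindent\textbf{Proof:}
We first show that replacing coordinate $i$ of $z\in\Kc_m$ by any square-integrable $z_i'$ gives a vector $z'\in\Kc_{m+1}$. Fix $\gamma\ge0$, and put $Q=\sum_{l\ne i}\gamma_l^2\,\E z_l^2$ and $Q_0=\gamma_i^2\,\E(z_i')^2$. By \eqref{cone} with $\gamma_i$ set to zero, the terms on the left of \eqref{cone} that avoid $i$ sum to at most $mQ$. With $\xi_l=\mathrm{sgn}(\E z_i'z_l)$, the Cauchy--Schwarz inequality gives
\[
\sum_{l\ne i}\gamma_i\gamma_l|\E z_i'z_l|=\E\Big[\gamma_iz_i'\sum_{l\ne i}\xi_l\gamma_lz_l\Big]\le\sqrt{Q_0}\sqrt{mQ}.
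\]
So the left side of \eqref{cone} for $z'$ is at most $(\sqrt{mQ}+\sqrt{Q_0})^2\le(m+1)(Q+Q_0)$, as required.

Now let $z\in\Kc_m$. Let $X_{-j}$ be $X$ without column $j$, and put $b=X_{-j}^+(v-z)$, where $X_{-j}^+$ is the pseudoinverse. Then $P(v-z)=v-z-X_{-j}b$. Choose $z_i'=v_i'-(X'_{-j}b)_i$. The vector $v'-z'-X'_{-j}b$ vanishes in coordinate $i$ and agrees with $P(v-z)$ elsewhere. Therefore
\[
\|P'(v'-z')\|\le\|v'-z'-X'_{-j}b\|\le\|P(v-z)\|.
\]
Square, take expectations, and take the infimum over $z$. \done

\subsection{Privacy (Theorem~\ref{thm:priv})}
\textbf{Proof:}
Let $s<M$, and let each of $v_1,v_2$ be one of $y$, $\alpha x$, $y\pm\alpha x$. Lemma~\ref{lem:ladder}, used in both directions, gives
\[
\ell'_{s+1}(v_2')\le\ell_s(v_2)+\Delta,\qquad \ell'_{2M-s-1}(v_1')\ge\ell_{2M-s}(v_1)-\Delta .
\]
Hence $d'_{s+1}(v_1',v_2')\ge d_s(v_1,v_2)-2\Delta$. This includes the infinite cases, because $\ell'_{2M-s-1}(v_1')$ is finite whenever $\ell_{2M-s}(v_1)$ is. It follows that $F'(s+1,\alpha)\ge F(s,\alpha)-3\Delta$. Since $F(M,\alpha)\le0$, we get $T_j'\ge T_j-3\Delta$, and by symmetry $|T_j-T_j'|\le3\Delta$. The function $\sinh$ is $\frac43$-Lipschitz on $[0,\frac14]$, so $|W_j-W_j'|\le\lambda$.

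Condition on the draws in Step 1, which do not depend on the data. Every coordinate of $W$ and of each $W^{(b)}$ has sensitivity $\lambda$. Since $\Psi$ is monotone, $\hat\theta+\lambda$ is feasible in \eqref{theta} for the neighboring data set. So $\hat\theta$ has sensitivity $\lambda$, and each coordinate of $W-\hat\theta$ has sensitivity $2\lambda$.

By Theorem~\ref{thm:mech}, round $r$ of Step 3 consists of two $(\eps_r,0)$-differentially private mechanisms. Note that $\sum_{r\le p}1/r\le\log(ep)$. If $\delta=0$, this gives $2\sum_r\eps_r\le\eps$. If $\delta>0$, put $L=\log(1/\delta)$. Then $\sum_r\eps_r^2\le\varrho:=\eps^2/(4(L+\eps))$. Moreover $\sqrt\varrho\le\sqrt{L+\eps}-\sqrt L$, so $\varrho+2\sqrt{\varrho L}\le\eps$. In both cases Theorem~\ref{thm:comp} applies. Averaging over Step 1 preserves the privacy inequality, and Step 4 is post-processing. \done

\section{Appendix: FDR Control Proofs}

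\begin{lemma}\label{lem:peel}
Given $v=W-\hat\theta$, with probability at least $1-1/n$ the following hold for all $j$ and all integers $K\ge1$:
\begin{enumerate}
\item[(a)] $\widehat W_j\le v_j$;
\item[(b)] if $\#\{l:v_l\ge v_j-e_K\}\le K$, then $\widehat W_j\ge v_j-e_K$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
We have $\exp(-\eps_re_r/(4\lambda))=1/(2np^2)$. So in round $r$, the score $v_{j_r}$ is more than $e_r$ below the largest remaining score with probability at most $1/(2np)$. The Laplace variable exceeds $e_r/2$ in absolute value with probability $1/(2np^2)$. With probability at least $1-1/n$, neither happens in any round. Then $v_{j_r}-e_r\le\widehat W_{j_r}\le v_{j_r}$, which gives (a).

For (b), let $j=j_r$ and recall that $e_r$ increases in $r$. If $r>K$, the $K+1$ indices $j_1,\dots,j_K,j$ all have scores at least $v_j-e_K$, contrary to the hypothesis. So $r\le K$ and $\widehat W_j\ge v_j-e_K$. \done

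\subsection{FDR Control (Theorem~\ref{thm:fdr})}
\textbf{Proof:}
Consider the unobserved vector $W^{(0)}=W(X,e^{\eta U_0}w)$. By Property I, $W_j=W_j^{(0)}$ for every null $j$. Let $U_0'$ be the fractional part of $U_0+\eta^{-1}\log\sigma$. It is uniform and independent of $w$, and Property II gives $W^{(0)}=W(X,e^{\eta U_0'}w/\sigma)$. Thus $W^{(0)},\dots,W^{(n-1)}$ are i.i.d.

On the event of Lemma~\ref{lem:peel}, every null $j\in\hS$ satisfies $W_j^{(0)}-\hat\theta\ge\widehat W_j>c_{|\hS|}$. Hence $\FDP\le\Psi(W^{(0)}-\hat\theta)$ on that event. Define
\[
\theta^*=\min\Big\{\theta\ge0:\ 1+\sum_{b=0}^{n-1}\Psi(W^{(b)}-\theta)\le qn\Big\}.
\]
Since $\Psi\le1$, we have $\theta^*\le\hat\theta$. Also $\theta^*$ is a symmetric function of the $n$ i.i.d.\ vectors. Therefore
\[
\FDR\le\frac1n+\E\,\Psi(W^{(0)}-\theta^*)=\frac1n\,\E\Big[1+\sum_{b=0}^{n-1}\Psi(W^{(b)}-\theta^*)\Big]\le q .
\]
The argument used only that $w/\sigma$ and the knockoff responses have the same law. \done

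\section{Appendix: Power Proofs}

We use the spherical cap bound \cite{Ball}: if $\xi$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|h\|\le1$, then $\Prob(|h^\top\xi|>x)\le2e^{-dx^2/2}$. In particular,
\begin{equation}\label{cap}
\Prob\big(\|\xi\|_\infty^2>8\log n/d\big)\le2n^{-3}.
\end{equation}

\begin{lemma}\label{lem:agree}
Let $X$ be regular. Under Assumption~\ref{ass}, with probability at least $1-2n^{-3}$,
\[
\min\{|t_j|,A\}-\lambda\le W_j(X,y)\le|t_j|\qquad\text{for all }j.
\]
\end{lemma}

Multiplying $y$ by $e^{\eta U_0}$ preserves the $t$-statistics and, given $U_0$, the model. So the lemma applies to the vector $W$ of Step 1, and likewise to each $W^{(b)}$.

\smallskip\noindent\textbf{Proof:}
The normalized residual $\xi=(I-H)y/\|(I-H)y\|$ is uniform on the unit sphere of a $\nu$-dimensional subspace. By \eqref{cap}, it suffices to argue on the event $\|\xi\|_\infty^2\le8\log n/\nu$.

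Fix $j$ and note that $P=I-H+u_ju_j^\top$. For nonzero $v\in\mathrm{span}(x,y)$, the vector $Pv$ is a nonzero combination of the orthonormal vectors $u_j$ and $\xi$. By Cauchy--Schwarz and regularity,
\begin{equation}\label{flat}
\|Pv\|_\infty^2\le\kappa\Delta\|Pv\|^2 .
\end{equation}
Let $z\in\Kc_m$ with $m\le2M$, and put $Q=\E\|z\|^2$. Taking all $\gamma_i=1$ in \eqref{cone} gives $\sum_{i,l}|\E z_iz_l|\le mQ$. Consequently,
\[
\|\E z\|_1=\E\big[\mathrm{sgn}(\E z)^\top z\big]\le\sqrt{mQ},\qquad \E\|Pz\|^2\ge\E\,z^\top(I-H)z\ge\kappa Q .
\]
Regularity forces $\kappa>0$. Minimizing over $Q$ and using \eqref{flat}, we obtain
\[
\E\|P(v-z)\|^2\ge\|Pv\|^2-2\|Pv\|_\infty\sqrt{mQ}+\kappa Q\ge(1-m\Delta)\|Pv\|^2 .
\]
Since $m\Delta\le\frac12$, we have $\frac12\log(1-m\Delta)+m\Delta\ge0$. So the minimum defining $\ell_s$ is attained at $m=0$, that is,
\[
\ell_s(v)=\log\|Pv\|\qquad\text{for all }s\le2M .
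\]

Let $\rho=|u_j^\top y|/\|Py\|$, so that $\sqrt\nu\sinh(\artanh\rho)=|t_j|$. Write $e^\tau=|\alpha|\,\|Px\|/\|Py\|$. For one of the two signs of $\alpha$,
\[
\|P(y\pm\alpha x)\|^2=2e^\tau\|Py\|^2(\cosh\tau\pm\rho),
\]
and then
\[
F(s,\alpha)=\min\big\{M\Delta,\ \artanh(\rho/\cosh\tau),\ 2-|\tau|\big\}-s\Delta .
\]
The other sign gives $F(s,\alpha)\le0$. Thus $T_j\le\artanh\rho$, which is the upper bound.

Some grid point has $|\tau|\le\eta/2$. At that point $2-|\tau|>M\Delta$ and $1/\cosh\tau\ge1-\Delta/8$. The map $\rho\mapsto\min\{M\Delta,\artanh\rho\}$ is $2$-Lipschitz on $[0,1)$, so $s=0$ gives $T_j\ge\min\{M\Delta,\artanh\rho\}-\Delta$. The lower bound follows because $\sinh$ is $\frac43$-Lipschitz on $[0,\frac14]$ and $\sqrt\nu\sinh(M\Delta)\ge A$. \done

\subsection{Gaussian Designs (Proposition~\ref{prop:gauss})}
\textbf{Proof:}
For orthogonal $O$, the matrix $OX$ has the law of $X$. So each $u_j$ is uniform on the unit sphere of $\R^n$, and \eqref{cap} gives $\max_j\|u_j\|_\infty^2\le8\log n/n$ with probability at least $1-2n^{-2}$.

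For a fixed unit vector $h$, the variable $h^\top Hh$ has the law of $\sum_{i\le p}g_i^2/\sum_{i\le n}g_i^2$ with $g\sim\Norm(0,I_n)$. By \cite{LM}, $|\chi^2_d-d|\le2\sqrt{dL}+2L$ with probability at least $1-2e^{-L}$. Hence, for $1\le L\le n/100$ and an absolute constant $C'$,
\begin{equation}\label{beta}
\Prob\Big(|h^\top Hh-p/n|>C'(\sqrt{pL}+L)/n\Big)\le4e^{-L}.
\end{equation}
Apply this with $L=3\log n$ to the coordinate vectors and to their normalized pairwise sums and differences, which are $n^2$ vectors in all. By polarization, with probability at least $1-4/n$, every entry of $H-(p/n)I$ is $O((\sqrt{p\log n}+\log n)/n)$. By \eqref{default}, this gives $\kappa\ge c-o(1)$. Regularity then reads $O(\log n/n)\le\kappa\log^2n/n$, which holds for large $n$. The order of $A$ follows from \eqref{default} and $\nu\asymp n$. \done

\begin{remark}\label{rem:exact}
One may replace $\Kc_m$ by the set of fixed $m$-sparse vectors, so that $V_m$ requires a search over subsets of rows. Lemmas~\ref{lem:ladder} and~\ref{lem:agree} keep their proofs, with $\kappa=1-\max_{|I|\le2M}\|H_{II}\|_{\mathrm{op}}$, and so do Theorems~\ref{thm:priv}--\ref{thm:power}. Keep $\Delta$ from \eqref{default} and take $M=\lfloor n/(4\log^2n)\rfloor$. The $\frac14$-nets of the unit spheres on all sets of $2M$ coordinates have at most $(9n)^{2M}=e^{O(n/\log n)}$ points in total. Applying \eqref{beta} to them with $L=n/\sqrt{\log n}$ gives $\kappa\ge c-o(1)$. So Proposition~\ref{prop:gauss} holds for this variant with $A\asymp\sqrt n$.
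\end{remark}

\subsection{Comparison with BH (Theorem~\ref{thm:bh})}
\textbf{Proof:}
Work on the events of Lemmas~\ref{lem:peel} and~\ref{lem:agree}, which hold together with probability at least $1-2/n$. Then $\widehat W\le v\le|t|$, which gives the second inclusion in \eqref{sandwich}.

Let $J$ be the set on the left of \eqref{sandwich}, and suppose it is nonempty. We have $|J|\le K$, and each $j\in J$ satisfies $v_j-e_K>c_{|J|}\ge c_K$. Any $l$ with $v_l\ge v_j-e_K$ thus has $|t_l|>c_K$. Such an $l$ belongs to $\BH(|t|)$, since adding it to that set preserves self-consistency. So there are at most $K$ such indices, and Lemma~\ref{lem:peel}(b) gives $\widehat W_j>c_{|J|}$. Hence $J$ is self-consistent for $\widehat W$, and $J\subseteq\hS$.

We turn to $\hat\theta$. Let $G_j=u_j^\top\tilde y^{(1)}$, so that $G\sim\Norm(0,\Omega)$. Regularity and \eqref{default} imply $\nu\ge8n/\log n$. The $t$-statistics of $\tilde y^{(1)}$ therefore differ from $G$ by $O_P(\sqrt{\log n/\nu})=o_P(1)$ in the maximum norm. By Lemma~\ref{lem:agree}, for fixed $\theta'>\theta>0$,
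\[
\E\,\Psi(W^{(1)}-\theta')\le\E\,\Psi(|G|-\theta)+o(1).
\]
The summands in \eqref{theta} are i.i.d.\ and lie in $[0,1]$. By Chebyshev's inequality, $\Prob(\hat\theta\le\theta')\to1$ as soon as
\begin{equation}\label{goal}
\limsup_n\ \E\,\Psi(|G|-\theta)<q .
\end{equation}

For real $r\in(0,p]$, let $N_r=\#\{j:|G_j|>c_r+\theta\}$. Shifting the normal density by $\theta$ gives
\[
\E N_r\le qr\exp(-\theta c_r-\theta^2/2).
\]
For $\zeta>0$, let $r_l=p(1+\zeta)^{-l}$, $l\ge0$. If $r_{l+1}<r\le r_l$, then $N_r/r\le(1+\zeta)N_{r_l}/r_l$. Taking $\zeta=1$ yields
\[
\E\,\Psi(|G|-\theta)\le2qe^{-\theta^2/2}\sum_{l\ge0}\exp\big(-\theta\,\Phi^{-1}(1-2^{-l-1})\big).
\]
The series converges, because $\Phi^{-1}(1-2^{-l-1})\sim\sqrt{2l\log2}$, and it decreases in $\theta$. So \eqref{goal} holds when $\theta$ is a large absolute constant.

Finally, suppose that $p\to\infty$ and $\|\Omega\|_F^2\le Bp$, and fix any $\theta>0$. The function $f(x)=\ind\{|x|>c_r+\theta\}$ is even, so its Hermite expansion has no linear term. Mehler's formula gives $\mathrm{Cov}(f(G_j),f(G_l))\le\Omega_{jl}^2\,\mathrm{Var}f(G_1)$. Hence $\mathrm{Var}\,N_r\le B\,\E N_r\le Br$. Fix $R\ge1$, and treat $r\le R$ and $r>R$ separately:
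\[
\E\,\Psi(|G|-\theta)\le\Prob(N_R>0)+(1+\zeta)\Big(qe^{-\theta^2/2}+\sum_{l:\,r_l>R}\sqrt{B/r_l}\Big).
\]
The first term is at most $qRe^{-\theta c_R}$, which tends to zero since $c_R\to\infty$. The geometric sum is at most $\sqrt{B/R}\,/(1-(1+\zeta)^{-1/2})$. Choosing $\zeta$ small and then $R$ large proves \eqref{goal} for every $\theta>0$. \done

\subsection{Power (Theorem~\ref{thm:power})}
\textbf{Proof:}
Let $\|\beta\|_0\le k$ and $a_0=\sqrt{2\log(p/k)}$. Put $G_j=u_j^\top y/\sigma\sim\Norm(\mu_j,1)$, so that $t_j=G_j\sigma/\hat\sigma$. Let $\mathcal E$ be the event that the conclusions of Lemmas~\ref{lem:peel} and~\ref{lem:agree} hold and that
\[
\lambda+\hat\theta\le\frac\omega{10},\qquad a\Big|\frac\sigma{\hat\sigma}-1\Big|\le\frac\omega{10},\qquad
\#\Big\{l:\beta_l=0,\ |G_l|>a_0+\frac\omega2\Big\}\le k .
\]
Then $\Prob(\mathcal E)\to1$ uniformly in $\beta$ and $\sigma$. For the first condition, use Theorem~\ref{thm:bh} and $\lambda\to0$. For the second, use $a\le A\le\sqrt\nu/4$ and $\sigma/\hat\sigma-1=O_P(\nu^{-1/2})$. For the third, the count has mean at most $pe^{-(a_0+\omega/2)^2/2}\le ke^{-\omega^2/8}$.

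Let $J=\{j:|\mu_j|\ge a,\ |G_j|\ge a-\omega/10\}$. On $\mathcal E$, each $j\in J$ has $\min\{|t_j|,A\}\ge a-2\omega/10$, so
\[
v_j-e_{2k}\ge a_0+7\omega/10 .
\]
A null $l$ with $|G_l|\le a_0+\omega/2$ has $v_l\le|t_l|\le a_0+6\omega/10$. So at most $2k$ indices $l$ satisfy $v_l\ge v_j-e_{2k}$. Lemma~\ref{lem:peel}(b) gives $\widehat W_j\ge a_0+7\omega/10$ for all $j\in J$.

Fix $\zeta\in(0,1)$. If $|J|\ge\zeta k$, then for large $n$,
\[
c_{|J|}\le\sqrt{2\log(p/(q\zeta k))}\le a_0+\sqrt{2\log(1/(q\zeta))}<a_0+7\omega/10,
\]
and so $J\subseteq\hS$. In either case $|J\setminus\hS|\le\zeta k$ on $\mathcal E$. An index with $|\mu_j|\ge a$ lies outside $J$ with probability at most $\Phi(-\omega/10)$. Therefore $\limsup_n\Miss(k,a)\le\zeta$, and $\zeta$ was arbitrary. \done

\subsection{Lower Bound (Theorem~\ref{thm:lower})}
\textbf{Proof:}
Take $\sigma=1$, so that $y=\bar X\mu+w$.

(i) Let the $\mu_j$ be independent, equal to $a$ with probability $\pi=k/(2p)$ and to $0$ otherwise. Let $N$ count the nonzero ones, and put $\varphi_j=\ind\{j\in\hS,\ |\hS|\le2k\}$. For each $\mu$ with $N\le k$, the event $|\hS|>2k$ forces $\FDP>1/2$, so it has probability at most $2/5$. By Markov's inequality,
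\[
\E[N\ind\{N\le k\}]=\tfrac k2\,\Prob\big(\mathrm{Bin}(p-1,\pi)<k\big)\ge\tfrac k4 .
\]
Hence
\[
\E\sum_{j:\,\mu_j=a}\varphi_j\ge\frac35\cdot\frac k4-\frac k{20}=\frac k{10}.
\]
So the average over $j$ of $\E[\varphi_j\mid\mu_j=a]$ is at least $1/5$. Since $\sum_j\varphi_j\le2k$, the average of $\E[\varphi_j\mid\mu_j=0]$ is at most $4k/p$.

Given the other coordinates of $\mu$, the Neyman--Pearson lemma shows that a test of $\mu_j=0$ with size $x$ has power at most $\Phi(\Phi^{-1}(x)+a\Gamma_1)$ at $\mu_j=a$. This function of $x$ is increasing and concave. Jensen's inequality gives $1/5\le\Phi(\Phi^{-1}(4k/p)+a\Gamma_1)$, and (i) follows from $\Phi^{-1}(1/5)>-1$.

(ii) Set $\mu_j=0$ for $j>k$. For $j\le k$, independently, let $\mu_j$ be $0$, be $a$, or be uniform on $(0,a)$, each with probability $1/3$. Let $f_j(x)$ be the probability that $j\in\hS$ when $\mu_j$ is set to $x$ and the other coordinates follow this prior.

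All non-nulls lie in $\{1,\dots,k\}$, so $\FDP\ge\#\{j\le k:j\in\hS,\ \mu_j=0\}/k$. The FDR bound thus gives $\sum_{j\le k}f_j(0)\le3k/5$. The bound on $\Miss$ gives $\sum_{j\le k}f_j(a)\ge17k/20$. Differentiating the Gaussian likelihood gives $f_j'(x)=\E[\ind\{j\in\hS\}\bar X_j^\top w\mid\mu_j=x]$. Integrating over $(0,a)$, we get
\begin{equation}\label{score}
\frac k4\le\sum_{j\le k}\big(f_j(a)-f_j(0)\big)=3a\sum_{i=1}^n\E[w_ih_i],\qquad h=\sum_{j\in\hS:\ 0<\mu_j<a}\bar X_j .
\end{equation}
Here $\|h\|_1\le\Gamma\sqrt{nk}$. Also $|h_i|\le B_i:=\sum_{j\le k}|\bar X_{ij}|$, and $\sum_iB_i\le\Gamma k\sqrt n$.

Fix $i$, and condition on $\mu$ and on all $w_l$ with $l\ne i$. Then $h_i$ is a function of $\hS$, and different values of $w_i$ give neighboring data sets. Let $g(x)$ and $\bar g(x)$ be the conditional means of $h_i$ and $|h_i|$ when $w_i=x$. Applying privacy to the positive and negative parts of $h_i$ gives
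\[
|g(x)-g(x')|\le(e^\eps-1)\,\bar g(x')+2\delta B_i\qquad\text{for all }x,x'.
\]
Let $w_i'$ be an independent copy of $w_i$. Since $\E w_i=0$ and $\E|w_i|\le1$,
\[
\E[w_ih_i]=\E\big[w_i\big(g(w_i)-g(w_i')\big)\big]\le(e^\eps-1)\,\E|h_i|+2\delta B_i .
\]
Substituting into \eqref{score} gives
\[
k/4\le3a\Gamma\sqrt{nk}\,\big(e^\eps-1+2\delta\sqrt k\big)\le12\,a\Gamma\eps\sqrt{nk},
\]
which is (ii). \done

\end{document}
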